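\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sign}{sign}

\title{On a Short Proof of String Stability for a Vehicular Platoon\\ with Macroscopic Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Mirabilio et al.\ that a platoon under their mesoscopic control law is Asymptotically String Stable when its Input-to-State Stability (ISS) gain is less than one. Variation of constants and one induction replace all the Lyapunov functions, and the ISS estimate is derived along the way with an explicit gain. An example shows that the hypothesis must refer to a true gain: the value computed from the constants printed in the original appendix can be less than one for a platoon that is not String Stable.
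\end{abstract}

\section{Introduction}

A platoon is String Stable when small initial errors remain small, however many vehicles it contains (see \cite{SH}, \cite{BJ}). Mirabilio, Iovine, De Santis, Di Benedetto and Pola \cite{M1} designed a mesoscopic controller, in which each vehicle uses the mean and variance of the distances and speed differences ahead of it. Their main theorem says that the closed loop is Asymptotically String Stable if the Input-to-State Stability (ISS) gain of a vehicle with respect to its predecessors is less than one.

The proofs of this theorem known to us are those in \cite{M1} and in its generalization \cite{M2}. In \cite{M1}, the ISS estimate comes from a Lyapunov function, bounds on two quadratic forms in four variables, and the ISS Lyapunov theorem. A recursion then gives String Stability. Convergence is proved separately, by a second estimate of the coupling, a composite Lyapunov function, and the diagonal stability of $M$-matrices. The general theorem of \cite{M2} keeps the recursion and the composite function, and invokes a converse Lyapunov theorem. Related ISS criteria are available for nearest-neighbour strings and for networks (see \cite{BJ}, \cite{BK}); they take an ISS property of the subsystems as a hypothesis. Later works treat disturbances \cite{M3} and sampled-data controllers \cite{IMT}, \cite{MI}. They concern other closed loops, and we make no detailed comparison with their proofs.

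Here each vehicle is treated as a stable linear system with a scalar input, which is bounded by a multiple of the largest error ahead. Variation of constants turns this into a single inequality. That inequality contains the ISS estimate, and one induction then gives boundedness and convergence together. No Lyapunov function is needed, and no ISS, small-gain or $M$-matrix theorem is quoted. The whole proof consists of Appendices A and B.

The ingredients are classical. Bounding a gain by the integral of an impulse response is standard (see \cite{DV}), and to our recollection the sampled-data works use a discrete-time estimate of this kind. Induction along the string appears in \cite{SH}, \cite{BJ} and \cite{M1}. Passing convergence down a cascade is a familiar ISS argument (see \cite{So}). The tracking errors (\ref{eq:eta}), (\ref{eq:zeta}) and the coupling bound (\ref{eq:wbound}), which we reprove, are taken from \cite{M1}. Our contribution is to show that these suffice, and to determine which readings of the gain formula in \cite{M1} are correct.

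Sections \ref{sec:model} and \ref{sec:tools} recall the setting, and Section \ref{sec:law} states the controller and the theorem. Section \ref{sec:ex}, which the proof does not use, discusses numerical values of the gain. Section \ref{sec:concl} concludes.

\vspace{0.2cm}
\textbf{Notation - } The Euclidean norm and the induced matrix norm are written $|\cdot|$, and $(f*g)(t)=\int_0^t f(\tau)g(t-\tau)\,d\tau$. We take $\sign(0)=0$. The class $\mathcal{KL}$ is as in \cite{Kh}.

\section{Modeling and String Stability definitions}\label{sec:model}

\subsection{Platoon modeling}

Vehicles $i=0,\dots,N$ have positions $p_i$, speeds $v_i$ and accelerations $u_i$. They follow a virtual vehicle $i=-1$ with $u_{-1}=0$. For a desired distance $\Delta\bar p>0$, the errors $\tilde p_i=p_i-p_{i-1}+\Delta\bar p$ and $\Delta v_i=v_i-v_{i-1}$ obey
\begin{equation}\label{eq:plant}
\dot{\tilde p}_i=\Delta v_i,\qquad \Delta\dot v_i=u_i-u_{i-1}.
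\end{equation}
Each controller has two states $\rho_{1,i},\rho_{2,i}$. The deviation from equilibrium, called $\tilde\chi_i$ in \cite{M1}, is
\[
x_i=[\,\tilde p_i\ \ \Delta v_i\ \ \rho_{1,i}\ \ \rho_{2,i}\,]^T .
\]
We also put
\[
m_i(t)=\max_{0\le j\le i}|x_j(t)|,\qquad m_{-1}(t)=0 .
\]

\subsection{String Stability definitions}

\begin{definition}
The platoon is \emph{String Stable} if to every $\epsilon>0$ there corresponds $\delta>0$, independent of $N$, such that $m_N(0)<\delta$ implies $m_N(t)<\epsilon$ for all $t\ge0$.
\end{definition}

\begin{definition}
A String Stable platoon is \emph{Asymptotically String Stable} if $m_N(t)\to0$ as $t\to\infty$, for every $N$ and every solution.
\end{definition}

\section{Control tools}\label{sec:tools}

The constructions of this section and of Section \ref{sec:strategy} are those of \cite{M1}. Throughout the paper,
\[
K_{\Delta p},K_{\Delta v},\lambda_1,\lambda_2,\gamma_{\Delta p},\gamma_{\Delta v}>0,\qquad a,b\ge0 .
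\]

\subsection{Spacing policy}

The reference for $p_i-p_{i-1}$ is $-\Delta\bar p-\rho_{1,i}$, so the distance tracking error is
\begin{equation}\label{eq:eta}
\eta_i=\tilde p_i+\rho_{1,i}.
\end{equation}

\subsection{Macroscopic information}

The mean and the standard deviation of $\tilde p_0,\dots,\tilde p_i$ are given by
\[
\mu_{p,i}=\frac1{i+1}\sum_{j=0}^i\tilde p_j,\qquad
\sigma_{p,i}^2=\frac1{i+1}\sum_{j=0}^i\tilde p_j^{\,2}-\mu_{p,i}^2 .
\]
The same formulas with $\Delta v_j$ define $\mu_{v,i}$ and $\sigma_{v,i}$. Vehicle $i$ receives the signal $w_i$, where $w_0=0$ and
\begin{align}
w_{i+1}={}&a\gamma_{\Delta p}\sign(\mu_{p,i})\,\sigma_{p,i}\nonumber\\
&+b\gamma_{\Delta v}\sign(\mu_{v,i})\,\sigma_{v,i}.\label{eq:w}
\end{align}
In the notation of \cite{M1}, $w_i=a\psi^{i-1}_{\Delta p}+b\psi^{i-1}_{\Delta v}$. This signal drives the controller states:
\begin{equation}\label{eq:rho}
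\dot\rho_{1,i}=-\lambda_1\rho_{1,i}+\rho_{2,i},\qquad
\dot\rho_{2,i}=-\lambda_2\rho_{2,i}+w_i .
\end{equation}

\section{Mesoscopic control law}\label{sec:law}

\subsection{Control strategy}\label{sec:strategy}

With the speed tracking error
\begin{equation}\label{eq:zeta}
\zeta_i=\Delta v_i-\lambda_1\rho_{1,i}+\rho_{2,i}+K_{\Delta p}\eta_i,
\end{equation}
the control law \cite[(26)]{M1} is
\begin{align}
u_i={}&u_{i-1}-\eta_i-K_{\Delta v}\zeta_i-K_{\Delta p}\Delta v_i-w_i\nonumber\\
&+(K_{\Delta p}-\lambda_1)(\lambda_1\rho_{1,i}-\rho_{2,i})+\lambda_2\rho_{2,i}.\label{eq:u}
\end{align}
Apart from $w_i$, every term of $u_i-u_{i-1}$ is linear in $x_i$. The closed loop\footnote{This is \cite[(28)]{M1}, which contains no saturation. The term $\rho_{2,i-1}$ printed there should be $\rho_{2,i}$, as the control law shows; see also \cite[(69)]{M2}.} therefore has the form
\begin{equation}\label{eq:cl}
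\dot x_i=Fx_i+Gw_i,\qquad G=[\,0\ \ {-1}\ \ 0\ \ 1\,]^T,
\end{equation}
where $F$ depends only on $K_{\Delta p},K_{\Delta v},\lambda_1,\lambda_2$.

The input $w_i$ is a locally bounded Borel function of $x_0,\dots,x_{i-1}$. Solving (\ref{eq:cl}) for $i=0,1,\dots$ in turn thus gives a unique locally absolutely continuous solution on $[0,\infty)$ for each initial state, despite the discontinuity in (\ref{eq:w}).

\subsection{String Stability analysis}

We call $\tilde\gamma\ge0$ an \emph{ISS gain} if there is $\beta\in\mathcal{KL}$, independent of $i$ and $N$, such that the solutions of (\ref{eq:cl}) satisfy
\begin{equation}\label{eq:iss}
|x_i(t)|\le\beta(|x_i(0)|,t)+\tilde\gamma\sup_{0\le\tau\le t}m_{i-1}(\tau)
\end{equation}
for all $i$ and all $t\ge0$. This is the property that defines $\tilde\gamma$ in \cite[Lemma 1]{M1}. Set
\[
d=a\gamma_{\Delta p}+b\gamma_{\Delta v},\quad k(t)=|e^{Ft}G|,\quad \kappa=\int_0^\infty k(t)\,dt .
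\]

\begin{lemma}\label{lem}
The number $\kappa$ is finite, and there are $C,\theta>0$, depending only on $F$, such that every solution of (\ref{eq:cl}) satisfies
\begin{equation}\label{eq:key}
|x_i(t)|\le Ce^{-\theta t}|x_i(0)|+d\,(k*m_{i-1})(t).
\end{equation}
In particular, $d\kappa$ is an ISS gain.
\end{lemma}
\begin{proof}
This is shown in Appendix A.
\end{proof}

Since $\kappa$ does not involve $a$ or $b$, the gain $d\kappa$ is less than one for all small $a,b$. So Lemma \ref{lem} contains \cite[Lemma 1]{M1}. The next statement is \cite[Theorem 1]{M1}. It allows any ISS gain, whether or not it comes from Lemma \ref{lem}.

\begin{theorem}\label{thm}
If the closed loop (\ref{eq:cl}) has an ISS gain $\tilde\gamma<1$, then it is Asymptotically String Stable. This is the case whenever $d\kappa<1$.
\end{theorem}
\begin{proof}
This is shown in Appendix B.
\end{proof}

The conventions $\rho_{1,i}(0)=\rho_{2,i}(0)=0$ and $\tilde p_0\equiv0$ of \cite{M1} select a subfamily of solutions. Our proof treats one solution at a time, so it also applies when hypothesis and conclusion are both restricted to that subfamily. One may instead regard $\tilde p_0\equiv0$ as replacing the equation for $\tilde p_0$. Then $\Delta\dot v_0=-(K_{\Delta p}+K_{\Delta v})\Delta v_0$, so (\ref{eq:key}) still holds for $i=0$ with suitable $C,\theta$, and nothing else changes.

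\section{Gain values and examples}\label{sec:ex}

\subsection{Comparison with the Lyapunov gain}

In \cite{M1}, the gain is computed from the function $W=\frac12(\eta^2+\zeta^2+\rho_1^2+\rho_2^2)$ as
\begin{equation}\label{eq:gW}
\tilde\gamma_W=\sqrt{\bar\alpha/\underline\alpha}\;\frac{d}{\alpha\Upsilon},\qquad\Upsilon\in(0,1).
\end{equation}
The positive constants $\underline\alpha,\bar\alpha,\alpha$ are required to satisfy
\begin{equation}\label{eq:W}
\underline\alpha|x|^2\le W\le\bar\alpha|x|^2,\qquad \dot W\le-\alpha|x|^2
\end{equation}
along $\dot x=Fx$. The condition $d\kappa<1$ covers every case that can be certified in this way.

\begin{proposition}\label{prop:comp}
If (\ref{eq:W}) holds, then $d\kappa\le\tilde\gamma_W/\sqrt2$.
\end{proposition}
\begin{proof}
This is shown in Appendix C.
\end{proof}

\subsection{The parameters simulated in \cite{M1}}

The state $G$ has $\eta=\zeta=0$, and these errors stay zero by (\ref{eq:dec}) below. Hence $\kappa$ depends only on $\lambda_1,\lambda_2$. For $\lambda_1=\lambda_2=\lambda$, equation (\ref{eq:rho}) gives
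\[
e^{Ft}G=e^{-\lambda t}\,[\,-t\ \ \ \lambda t-1\ \ \ t\ \ \ 1\,]^T .
\]
Under the probability density $\lambda e^{-\lambda t}$, the means of $t^2$ and $(\lambda t-1)^2$ are $2/\lambda^2$ and $1$. The Cauchy--Schwarz inequality then yields
\[
\kappa\le\lambda^{-1}\sqrt{2+4\lambda^{-2}} .
\]
Table I of \cite{M1} has $\lambda=1.5$ and $d=0.6$, so $d\kappa<0.78$. That closed loop is therefore Asymptotically String Stable, and it remains so for all $K_{\Delta p},K_{\Delta v}>0$.

\subsection{The printed constants}

The values of $\underline\alpha,\bar\alpha,\alpha$ in \cite[(36), (38)]{M1} do not satisfy (\ref{eq:W}). They are obtained from the eigenvalues of triangular matrices representing the quadratic forms, whereas the symmetric parts are needed. For instance, the printed value of $\underline\alpha$ is $1/2$, but $W(G)=|G|^2/4$.

Theorem \ref{thm} becomes false if $\tilde\gamma$ is replaced by the number these constants produce. Take
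\begin{equation}\label{eq:par}
K_{\Delta p}=\lambda_1=\lambda_2=1,\qquad K_{\Delta v}=3,\qquad b=0 .
\end{equation}
The printed constants are then $\underline\alpha=1/2$, $\bar\alpha=1$ and $\alpha=\min\{4,3,2,4\}=2$. With $d=1.2$ and $\Upsilon=0.9$, formula (\ref{eq:gW}) returns $2\sqrt2/3<1$. However, the following holds.

\begin{proposition}\label{prop:cex}
With the parameters (\ref{eq:par}) and any $d>1$, the closed loop (\ref{eq:cl}) is not String Stable, even among solutions with $x_0\equiv0$ and $\rho_{1,i}(0)=\rho_{2,i}(0)=0$.
\end{proposition}
\begin{proof}
This is shown in Appendix D.
\end{proof}

Thus $\tilde\gamma$ has to be a number for which (\ref{eq:iss}) actually holds, as in the statements of \cite[Lemma 1]{M1} and \cite[Theorem 1]{M2}.

\section{Conclusions}\label{sec:concl}

The theorem of \cite{M1}, that an ISS gain below one implies Asymptotic String Stability of the mesoscopic closed loop, follows from one convolution inequality and one induction. The same inequality supplies the gain $d\kappa$, which can replace the miscalculated one and confirms stability for the parameters simulated in \cite{M1}. The condition $d\kappa<1$ is sufficient, and we do not claim that it is necessary. As in the original theorem, saturations and delays are outside the model.

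\appendix

\subsection{Proof of Lemma \ref{lem}}

By definition, $\dot\eta_i=\Delta v_i+\dot\rho_{1,i}$ and $\zeta_i=\dot\eta_i+K_{\Delta p}\eta_i$. Since $\ddot\rho_{1,i}=-\lambda_1\dot\rho_{1,i}-\lambda_2\rho_{2,i}+w_i$, the control law (\ref{eq:u}) reads $\Delta\dot v_i=-\eta_i-K_{\Delta v}\zeta_i-K_{\Delta p}\dot\eta_i-\ddot\rho_{1,i}$. Hence
\begin{equation}\label{eq:dec}
\dot\eta_i=-K_{\Delta p}\eta_i+\zeta_i,\qquad
\dot\zeta_i=-\eta_i-K_{\Delta v}\zeta_i .
\end{equation}
In the linear coordinates $(\eta_i,\zeta_i,\rho_{1,i},\rho_{2,i})$, the matrix $F$ thus splits into the two $2\times2$ blocks of (\ref{eq:dec}) and (\ref{eq:rho}). Each has negative trace and positive determinant. So $|e^{Ft}|\le Ce^{-\theta t}$ for some $C,\theta>0$, and $\kappa<\infty$.

A variance is at most the mean square, so $\sigma_{p,i}\le m_i$ and $\sigma_{v,i}\le m_i$. Therefore
\begin{equation}\label{eq:wbound}
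|w_i|\le d\,m_{i-1}.
\end{equation}
Taking norms in
\[
x_i(t)=e^{Ft}x_i(0)+\int_0^te^{F\tau}G\,w_i(t-\tau)\,d\tau
\]
gives (\ref{eq:key}). Bounding $m_{i-1}$ by its supremum on $[0,t]$ gives (\ref{eq:iss}) with $\beta(r,t)=Ce^{-\theta t}r$ and $\tilde\gamma=d\kappa$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm}}

Fix a solution and let $R=\beta(m_N(0),0)/(1-\tilde\gamma)$. We show by induction on $i\le N$ that
\[
m_i(t)\le R\ \text{ for all }t\ge0,\qquad \lim_{t\to\infty}m_i(t)=0 .
\]
This is trivial for $i=-1$. Assume it for $i-1$. Then (\ref{eq:iss}) gives $|x_i(t)|\le(1-\tilde\gamma)R+\tilde\gamma R=R$. Also, (\ref{eq:key}) gives $x_i(t)\to0$ by dominated convergence: the integrand $k(\tau)m_{i-1}(t-\tau)$, taken as zero for $\tau>t$, tends to zero and is at most $Rk(\tau)$. This completes the induction.

Given $\epsilon>0$, choose $\delta>0$ with $\beta(\delta,0)<(1-\tilde\gamma)\epsilon$. This choice does not involve $N$, and $m_N(0)<\delta$ implies $R<\epsilon$. The last assertion follows from Lemma \ref{lem}. \hfill$\square$

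\subsection{Proof of Proposition \ref{prop:comp}}

Along the nonvanishing solution $x(t)=e^{Ft}G$, condition (\ref{eq:W}) gives
\[
\frac{\mathrm d}{\mathrm dt}\sqrt W\le-\frac{\alpha}{2\sqrt{\bar\alpha}}\,k(t).
\]
Integrating and using $W(G)=1/2$, we obtain $\kappa\le\sqrt{2\bar\alpha}/\alpha$. Since $|G|^2=2$, we also have $\underline\alpha\le1/4$. Thus $\tilde\gamma_W\ge2d\sqrt{\bar\alpha}/\alpha\ge\sqrt2\,d\kappa$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:cex}}

No vehicle is affected by those behind it, so we may treat all $i\ge0$ at once. Fix $\delta>0$, put $\delta_i=\delta i/(i+1)$, and take
\[
x_i(0)=(-1)^i\delta_i\,[\,1\ \ {-2}\ \ 0\ \ 0\,]^T .
\]
Then $x_0\equiv0$ and $|x_i(0)|<\sqrt5\,\delta$. It suffices to show that $y_i(t)=(-1)^i\tilde p_i(t)$ is unbounded in $(i,t)$.

Write $\mu_i=\mu_{p,i}$, $\sigma_i=\sigma_{p,i}$ and $h(t)=te^{-t}$. By (\ref{eq:dec}), $\ddot\eta_i+4\dot\eta_i+4\eta_i=0$, so $\eta_i=(-1)^i\delta_ie^{-2t}$. By (\ref{eq:rho}), $\rho_{1,i}=h*w_i$. Hence
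\begin{equation}\label{eq:p}
\tilde p_i=(-1)^i\delta_ie^{-2t}-h*w_i .
\end{equation}
We claim that for all $i\ge1$ and all $t\ge0$,
\begin{gather}
y_i=\delta_ie^{-2t}+d\,h*\sigma_{i-1},\label{eq:y}\\
0=y_0<y_1<\dots<y_i.\label{eq:mono}
\end{gather}
Both hold for $i=1$, because $\sigma_0=0$.

Assume them for $i$. By (\ref{eq:mono}), the alternating sums that define the means satisfy $(-1)^i\mu_i>0$ and $(-1)^{i-1}\mu_{i-1}\ge0$. The first inequality gives $w_{i+1}=(-1)^id\sigma_i$, so (\ref{eq:p}) yields (\ref{eq:y}) for $i+1$. The second gives $|\tilde p_i-\mu_{i-1}|\ge y_i$. As $y_0=0$,
\[
\sigma_{i-1}^2\le\frac{i-1}{i}\,y_i^2\le\frac{i}{i+1}(\tilde p_i-\mu_{i-1})^2 .
\]
The standard update identity for the variance,
\[
(i+1)\sigma_i^2=i\,\sigma_{i-1}^2+\frac{i}{i+1}(\tilde p_i-\mu_{i-1})^2,
\]
now shows that $\sigma_i\ge\sigma_{i-1}$. Since $h\ge0$ and $\delta_{i+1}>\delta_i$, we get $y_{i+1}>y_i$. This proves the claim.

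Suppose that the $y_i$ are uniformly bounded. Then they increase pointwise to a bounded measurable function $y$. By (\ref{eq:mono}), $|\mu_i|\le y_i/(i+1)\to0$, and hence
\[
\sigma_i^2=\frac1{i+1}\sum_{j=0}^iy_j^2-\mu_i^2\to y^2 .
\]
Monotone convergence in (\ref{eq:y}) gives $y=\delta e^{-2t}+d\,h*y$. The Laplace transform $Y(s)$ of $y$ is finite for $s>0$, and it satisfies
\[
Y(s)=\frac{\delta}{s+2}+\frac{d}{(s+1)^2}\,Y(s).
\]
At $s=\sqrt d-1>0$ this forces $\delta=0$, a contradiction. \hfill$\square$

\end{document}
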